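\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algo}{\textsc{TrimmedGossip}\xspace}
\newcommand{\gset}{\mathcal{V}_{\mathsf{R}}}
\newcommand{\bset}{\mathcal{V}_{\mathsf{B}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Byzantine-robust decentralized learning on directed\\ and asynchronous networks via TrimmedGossip}
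\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Byzantine-robust decentralized training when links may be one-way and an adversary chooses the message delays. For synchronous undirected networks with spectral gap $\gamma$, Byzantine weight $\delta$ and heterogeneity $\zeta^2$, He, Karimireddy and Jaggi proved convergence to an $\cO(\delta\zeta^2/\gamma^2)$ neighborhood of a stationary point when $\delta=\cO(\gamma^2)$. Later work relaxed the condition to $\delta=\cO(\gamma)$. We show that \algo reaches an $\cO(\delta\zeta^2/\gamma)$ neighborhood when $\delta=\cO(\gamma)$, with neither symmetry nor synchrony. Here $\gamma$ is a singular value gap, which can be quadratically larger than the usual gap. A robust weight-balancing step extends the result to unbalanced digraphs. We also prove lower bounds: the neighborhood is optimal, and for zero-respecting algorithms so are the stochastic term of the rate and, up to a logarithm, the number of rounds.
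\end{abstract}

\section{Introduction}
\begin{quotation}
\hfill``\emph{In medio stat virtus}''.
\end{quotation}

In decentralized training, workers with different data learn one model by exchanging messages with their neighbors. Some workers may be \emph{Byzantine}: they know the state of the system, collude, and send whatever they like. With heterogeneous data they can always cause some error, so the aim is to make this error small when their influence is small.

\citet{he2022} proved such a guarantee for non-convex objectives on sparse graphs, and \citet{gaucher2025} sharpened it. Three limitations remain: 1) every link must carry the same weight in both directions, which fails, for example, when radios have different ranges; 2) rounds must be synchronous, so that a slow neighbor is never confused with a silent attacker; 3) the error grows like $\gamma^{-2}$ as the spectral gap $\gamma$ shrinks. Methods built for directed graphs \citep{su2016,sundaram2018} avoid the first limitation, but their error bounds stay at the scale of the heterogeneity however weak the attackers are.

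We remove all three limitations. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0ex]
\item We prove that \algo converges to an $\cO(\delta\zeta^2/\gamma)$ neighborhood of a stationary point on directed, asynchronous networks (Theorem~\ref{thm:main}). Our $\gamma$ is at least the gap used before and can be as large as its square root. Asymmetric weights can therefore improve the guarantee even on an undirected graph.
\item We give a protocol that constructs suitable weights on a general digraph while under attack, with each worker using only its incoming links and its out-degree (Proposition~\ref{prop:balance}).
\item We prove lower bounds for each part of the guarantee (Theorem~\ref{thm:lower}). In particular, asynchrony makes the stochastic term $\delta\sigma^2/(\gamma\eps^2)$ necessary. We also show that for local algorithms on one-way links, edge expansion cannot take the place of $\gamma$ (Theorem~\ref{thm:oneway}).
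\end{itemize}

\section{Related work}

With a trusted server and a fraction $\delta$ of attackers, the optimal neighborhood is $\Theta(\delta\zeta^2)$ \citep{karimireddy2022,allouah2023}. On complete graphs, \citet{elmhamdi2021} and \citet{farhadkhani2023} remove the server and allow asynchrony. Like them, we reduce learning to robust averaging. We combine minibatches with several gossip rounds per step, as in \citet{lu2021}.

Closest to this paper are the results on sparse, undirected, synchronous networks. The analysis of \textsc{ClippedGossip} by \citet{he2022} needs $\dmax=\cO(\gamma^2)$ and a clipping radius that depends on which neighbors are regular. \citet{wu2023} treat a general family of aggregators, under a condition that tightens as the network grows. The strongest result we know is that of \citet{gaucher2025}, whose implementable rule tolerates $\dmax<\gamma/4$. They show that no algorithm tolerates $\dmax\ge\gamma/2$ on all graphs. Their Corollary~3.4 bounds the squared bias of repeated gossip by $\cO(\mu\dmax/\gamma^2)$ times the initial variance, where $\mu\in[\gamma,2]$ is the largest Laplacian eigenvalue, and their optimization bound inherits this factor.

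Iterated trimmed means are the classical tool for approximate agreement, including on directed and asynchronous networks \citep{dolev1986,vaidya2012iter,leblanc2013}. A weighted version is an experimental baseline in \citet{he2022}. \citet{vaidya2012} showed that a trimming step acts on the regular values as a stochastic matrix, and he bounded some of its entries from \emph{below} to prove agreement. We use the same viewpoint but bound every entry from \emph{above}, by a factor $1+\cO(\delta)$ times that of a doubly stochastic matrix. The one-step argument is the usual comparison of order statistics \citep[e.g.][]{allouah2023}. The point is that such upper bounds multiply over rounds, much as likelihood ratios do in differential privacy, and so control the value that is agreed on.

Our notion of gap, and the fact that time averages contract at this rate, are due to \citet{chatterjee2023}. The use of non-reversible chains to speed up mixing goes back to \citet{diaconis2000} and \citet{chen1999}.

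\section{Setup}
\subsection{Decentralized threat model}
The workers form a directed graph. Worker $i$ receives messages from its in-neighbors $\cN_i$ and knows on which link each message arrives. The workers are split into unknown sets $\gset$ (regular) and $\bset$ (Byzantine), with $N:=|\gset|\ge2$. An adversary who sees the entire past controls $\bset$ and the order of all events. Its only obligation is that regular workers keep taking steps and that messages between them eventually arrive unaltered. Messages carry a round number, and a worker keeps the first well-formed message for each link and round.

\begin{assumption}[Mixing weights]\label{a:W}
Each $i\in\gset$ holds a probability vector $(W_{ij})_j$ supported on $\cN_i\cup\{i\}$ and a number $\delta_i$. There is a doubly stochastic matrix $P$ indexed by $\gset$ such that, with $P_{ij}:=0$ for $j\in\bset$,
\[
\textstyle\sum_j (W_{ij}-P_{ij})_+\le\delta_i\qquad\text{for all } i\in\gset .
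\]
\end{assumption}
Thus $\delta_i$ covers the Byzantine weight $\sum_{j\in\bset}W_{ij}$ and any imbalance of the other weights. The matrix $P$ appears only in the analysis and need not be supported on the graph. We write $\dmax:=\max_{i}\delta_i$ and $\bar\delta:=\frac1N\sum_{i}\delta_i$. The \emph{gap} of a doubly stochastic matrix is
\[
\gamma(P):=\min\{\norm{(I-P)x}:\ x\perp\one,\ \norm{x}=1\}.
\]
Throughout, $\gamma>0$ is a lower bound on $\gamma(P)$ that is known to the workers.

\begin{lemma}\label{lem:W}
Suppose that $\delta_i\ge\sum_{j\in\bset}W_{ij}$ for all $i\in\gset$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item Let $\widetilde W$ be the restriction of $W$ to $\gset$, with the Byzantine weight of each row moved to the diagonal. If $\widetilde W$ is doubly stochastic, for example symmetric, then Assumption~\ref{a:W} holds with $P=\widetilde W$. Moreover $\gamma(P)\ge1-\max_{x\perp\one}\norm{\widetilde Wx}/\norm{x}$, which is the gap of \citet{he2022}.
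\item If the weights are rows of a doubly stochastic matrix $W$ on all workers with $\gamma(W)>0$, then Assumption~\ref{a:W} holds with $\gamma(P)\ge\gamma(W)$.
\end{enumerate}
\end{lemma}
By part (b), $\gamma$ can be computed from the network as designed, without knowing where the attackers are.

On a general digraph the workers can construct the weights themselves. Suppose that the regular subgraph is strongly connected, with out-degrees $d_i^{\mathsf R}$. Let $y^\star>0$ be the solution of $d_i^{\mathsf R}y_i^\star=\sum_{j\in\cN_i\cap\gset}y_j^\star$ with $\max_iy^\star_i=1$. It exists because we can take $d_i^{\mathsf R}y^\star_i$ proportional to the stationary law of the simple random walk. Define
\[
\lambda:=\min_{x\perp\one,\ \norm{x}=1}\ \frac12\sum_{i\in\gset}\ \sum_{j\in\cN_i\cap\gset}y_j^\star(x_i-x_j)^2>0 .
\]
If the regular subgraph is undirected, then $y^\star=\one$ and $\lambda$ is its algebraic connectivity.

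\begin{proposition}[Robust balancing]\label{prop:balance}
Suppose that every regular worker knows its out-degree, has in- and out-degree at most $D$, and has at most $b$ Byzantine in-neighbors and at most $b$ Byzantine out-neighbors, where $D$ and $b\ge1$ are public. After $\lceil D/b\rceil$ asynchronous rounds of scalar messages, the protocol of \S~\ref{app:balance} yields weights that satisfy Assumption~\ref{a:W} with $\delta_i=4b/D$ and $\gamma(P)\ge\lambda/D$.
\end{proposition}

\subsection{Optimization assumptions}
The objective is the uniform average $f:=\frac1N\sum_{i\in\gset}f_i$ on $\R^d$. All workers start from a common point $x^0$ with $f(x^0)-\inf f\le r_0$. We keep the assumptions of \citet{he2022}.

\begin{assumption}[Bounded noise and heterogeneity]\label{a:noise}
Conditionally on everything that happened before it is drawn, a stochastic gradient of worker $i\in\gset$ at $x$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Also $\frac1N\sum_{i\in\gset}\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$.
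\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a:L}
Each $\nabla f_i$, $i\in\gset$, is $L$-Lipschitz.
\end{assumption}
For a family $x=(x_i)_{i\in\gset}$ we write $\bar x$ for its mean and $\rho(x):=(\frac1N\sum_i\norm{x_i-\bar x}^2)^{1/2}$ for its consensus distance.

\section{Robust Decentralized Consensus}
\subsection{The Trimmed Gossip algorithm}
In one round, worker $i$ broadcasts its vector $z_i$ and waits until it holds vectors of this round, its own included, of total weight $s\ge1-\delta_i$. Regular senders carry that much weight, so by induction every round ends. In each coordinate, the worker discards weight $\delta_i$ from the top and from the bottom, splitting a weight if necessary, and averages the rest. Formally, let $q(u)$ be the smallest $v$ such that the received values that are at most $v$ have weight at least $u$. Then
\[
\TM_i(z):=\frac1{s-2\delta_i}\int_{\delta_i}^{s-\delta_i}q(u)\,du .
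\]
One \emph{block} of \algo iterates this rule and returns the time average. With $K:=\lceil8/\gamma\rceil$,
\begin{equation}\tag{\textsc{TrimmedGossip}}
z_i^0:=x_i,\qquad z_i^{k+1}:=\TM_i(z^k),\qquad x_i^+:=\frac1K\sum_{k=0}^{K-1}z_i^k .
\end{equation}

\begin{theorem}\label{thm:consensus}
Suppose that Assumption~\ref{a:W} holds and $\dmax\le\gamma/144$. In every execution, the output $\hat x$ of $\ell$ consecutive blocks started from $x$ satisfies
\[
\rho(\hat x)\le(3/4)^\ell\rho(x)\qquad\text{and}\qquad\norm{\bar{\hat x}-\bar x}\le24\sqrt{\bar\delta/\gamma}\;\rho(x).
\]
\end{theorem}

The proof, in \S~\ref{app:analysis}, has a short outline. In one round the adversary can inflate the weight of a regular value by a factor $1+\cO(\delta)$ at most, whether it lies or delays. Over a block, the weight of each path is inflated by at most $1+\cO(\delta/\gamma)$. A reweighting of this size moves a mean by $\cO(\sqrt{\delta/\gamma})$ standard deviations.

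For $\dmax=0$ the mean is preserved exactly. For a complete graph with uniform weights we recover the optimal centralized bias. Neither bound depends on $N$ or $d$.

\subsection{Lower bounds due to one-way communication}
Define the edge expansion of a doubly stochastic matrix by
\[
\Phi(P):=\min_{0<|S|\le N/2}\ \frac1{|S|}\sum_{i\in S,\,j\notin S}P_{ij}.
\]
Removing weight $\delta\ll\Phi$ at each worker cuts off at most a fraction $\delta/\Phi$ of the workers. One might therefore hope for a squared error of $\cO(\delta/\Phi)$. Theorem~\ref{thm:consensus} and the Cheeger inequality $\gamma(P)\ge\Phi(P)^2/16$ \citep[Theorem~1.5]{chatterjee2023} only give $\cO(\delta/\Phi^2)$. We show that the square is necessary.

Call an algorithm \emph{local} if each worker starts from its input, the weights of its incoming links and private randomness, and broadcasts one message of arbitrary length per round. Workers may draw random identifiers and use global parameters such as $N$, $\delta$ and $\gamma$, but they are not told their position in the graph. \algo with $\delta_i\equiv\delta$ is local, and its number of rounds does not depend on $N$.

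\begin{theorem}\label{thm:oneway}
Let $k\ge2$ and $R\ge1$ be integers and let $\delta\in(0,\frac1{4k^2}]$ be rational. There are two synchronous networks with the same $N$, each with scalar inputs $x$ satisfying $\rho(x)\le1$, Byzantine weight at most $\delta$ at every regular worker, and a doubly stochastic $\widetilde W$ with $\Phi(\widetilde W)\ge\frac1{17k}$, such that the following holds. On one of the two, the outputs of any given $R$-round local algorithm satisfy
\[
\frac1N\sum_{i\in\gset}\E(\hat x_i-\bar x)^2\ge\frac{\delta k^2}{300}.
\]
\end{theorem}
Both networks consist of a large core with a tail of $k$ layers, and the core appears to listen to the last layer with weight $\delta$. In one network these links are forged. In the other they are real, and balance then forces the tail to contain an additional fraction $\Theta(\delta k^2)$ of the workers. The last layer cannot tell whether the core is listening. The proof is in \S~\ref{app:oneway}.

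\section{Robust Decentralized Optimization}
Algorithm~\ref{alg} alternates a local minibatch step with $\ell$ blocks of \algo. Every message is a single vector in $\R^d$.

\begin{algorithm}[h]
\caption{Decentralized optimization with \algo, on worker $i\in\gset$}\label{alg}
\begin{algorithmic}[1]
\Require $x_i^0=x^0$, step size $\eta=1/L$, batch size $B$, number of blocks $\ell$, horizon $T$
\For{$t=0,\dots,T-1$}
\State $g_i^t\gets$ average of $B$ stochastic gradients at $x_i^t$
\State $x_i^{t+1/2}\gets x_i^t-\eta g_i^t$
\State $x_i^{t+1}\gets$ output of $\ell$ blocks of \algo started from $x_i^{t+1/2}$
\EndFor
\State \Return $\hat x_i$, drawn uniformly from $x_i^0,\dots,x_i^{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering\small
\caption{Guarantees for non-convex objectives on sparse graphs, up to constants. In the first two rows $\gamma$ is the gap of a symmetric matrix and $\mu\in[\gamma,2]$ is the largest eigenvalue of $I-\widetilde W$.}\label{tab}
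\begin{tabular}{llll}
\toprule
Reference & Network & Tolerance & Neighborhood\\
\midrule
\citet{he2022} & undirected, synchronous & $\dmax\lesssim\gamma^2$ & $\dmax\zeta^2/\gamma^2$\\
\citet{gaucher2025} & undirected, synchronous & $\dmax\lesssim\gamma$ & $\mu\dmax\zeta^2/\gamma^2$\\
Theorem~\ref{thm:main} & directed, asynchronous & $\dmax\lesssim\gamma$ & $\bar\delta\zeta^2/\gamma$\\
Corollary~\ref{cor} & unbalanced digraph, asynchronous & $b\lesssim\lambda$ & $b\zeta^2/\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:W}--\ref{a:L} hold and $\dmax\le\gamma/144$. There is an absolute constant $C$ such that for every $\eps\in(0,Lr_0]$, Algorithm~\ref{alg} with suitable $T,B,\ell$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar x^t)}^2\le C\,\frac{\bar\delta\zeta^2}{\gamma}+\eps
\qquad\text{and}\qquad
\max_{t\le T}\E\rho(x^t)^2\le\frac{\eps}{L^2}.
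\]
The numbers of stochastic gradients per worker and of communication rounds are, respectively,
\[
\cO\!\left(\frac{Lr_0\sigma^2}{\eps^2}\Big(\frac1N+\frac{\bar\delta}\gamma\Big)+\frac{Lr_0}{\gamma\eps}\right)
\qquad\text{and}\qquad
\cO\!\left(\frac{Lr_0}{\gamma\eps}\log\Big(2+\frac{\zeta^2+\gamma\sigma^2}{\eps}\Big)\right).
\]
\end{theorem}
By smoothness, the workers' own outputs then satisfy
\[
\mathrm{Err}:=\frac1N\sum_{i\in\gset}\E\norm{\nabla f(\hat x_i)}^2\le 2C\,\frac{\bar\delta\zeta^2}{\gamma}+4\eps .
\]
The consensus distance decays geometrically in $\ell$ (\S~\ref{app:main}), so tighter agreement costs only a logarithm. Inserting the weights of Proposition~\ref{prop:balance} gives the following.

\begin{corollary}\label{cor}
In the setting of Proposition~\ref{prop:balance}, suppose that Assumptions~\ref{a:noise} and~\ref{a:L} hold and $b\le\lambda/576$. Then the conclusions of Theorem~\ref{thm:main} hold with $\gamma=\lambda/D$ and $\bar\delta=4b/D$. In particular, the neighborhood is $\cO(b\zeta^2/\lambda)$.
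\end{corollary}

Table~\ref{tab} places these results next to earlier ones.

\textbf{Undirected synchronous networks.} By Lemma~\ref{lem:W}(a), Theorem~\ref{thm:main} applies whenever the main theorem of \citet{he2022} does. For $Lr_0=1$, the version of that theorem proved in their appendix uses
\[
\cO\Big(\frac{\sigma^2}{\eps^2}\Big(\frac1N+\frac{\dmax}{\gamma^2}\Big)+\frac{\zeta}{\gamma\eps^{3/2}}+\frac{\sigma^{2/3}}{\gamma^{2/3}\eps^{4/3}}+\frac1{\gamma\eps}\Big)
\]
gradients and as many rounds. Since $\log(2+u+v)=\cO(1+u^{1/2}+v^{1/3})$, both of our counts are at most of this order. Our neighborhood is smaller than theirs by a factor of order at least $1/\gamma$, and smaller than that of \citet{gaucher2025} by the condition number $\mu/\gamma$ of the graph. It also depends on the average $\bar\delta$, as \citet{he2022} anticipated, although our tolerance condition still involves $\dmax$.

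\textbf{Asymmetric weights on an undirected graph.} Consider a ring of $k$ equal groups, where each worker is linked to all workers of the two adjacent groups and a fraction $\delta$ of each group is Byzantine. The uniform symmetric weights have gap $\cO(k^{-2})$. The earlier guarantees then need $\delta\lesssim k^{-4}$ and $\delta\lesssim k^{-2}$ respectively, and give a neighborhood of order $\delta k^4\zeta^2$ at best. Now let each worker listen only to the preceding group, with uniform weights. This matrix acts as a cyclic shift on group means and annihilates their orthogonal complement, so its gap is at least $\min\{1,2\sin(\pi/k)\}$. By Lemma~\ref{lem:W}(b), \algo tolerates $\delta\lesssim k^{-1}$ and reaches $\cO(\delta k\zeta^2)$ in $\widetilde\cO(k/\eps)$ rounds.

\subsection{Lower bound of optimization}
The next bounds allow the algorithm to know the graph and the identities of all workers. Two of them concern zero-respecting algorithms \citep{carmon2020}, which we define as follows. The \emph{level} of a worker starts at $0$ and never decreases. When the worker computes a gradient, its level is raised to the index of the last nonzero coordinate of that gradient. When it receives a message, its level is raised to the sender's level at the time of sending. An algorithm is \emph{zero-respecting} if, when all workers follow it, they query and output only points that vanish beyond their level. Algorithm~\ref{alg} with $x^0=0$ is zero-respecting.

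\begin{theorem}\label{thm:lower}
In \textnormal{(i)} and \textnormal{(ii)}, take $n$ workers, an integer $0\le b\le n/4$, a number $\gamma\in(0,1]$ and $W=(1-\gamma)I+\frac\gamma n\one\one^\top$. By Lemma~\ref{lem:W}\textnormal{(b)}, Assumption~\ref{a:W} holds with gap $\gamma$ and $\delta_i=\delta:=\gamma b/n$ whenever $|\bset|\le b$. Consider algorithms in which all regular workers produce an output in every execution with $|\bset|\le b$. In \textnormal{(ii)} and \textnormal{(iii)}, let $\eps\le cLr_0$ for a small absolute constant $c$.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item Every algorithm has $\mathrm{Err}\ge\delta\zeta^2/(6\gamma)$ on some quadratic instance with $\sigma=0$.
\item A zero-respecting algorithm with $\mathrm{Err}\le\eps$ on all instances with $\zeta=0$ needs a budget of $\Omega\big(\frac{Lr_0\sigma^2}{\eps^2}(\frac1n+\frac\delta\gamma)\big)$ stochastic gradients per worker.
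\item On the one-way ring of even length $n$, whose gap is $\gamma=2\sin(\pi/n)$, a zero-respecting algorithm with $\mathrm{Err}\le\eps$ on all instances with $\bset=\emptyset$, $\sigma=0$ and $\zeta^2=Lr_0$ needs $\Omega\big(\frac{Lr_0}{\gamma\eps}\big)$ rounds.
\end{enumerate}
\end{theorem}
Part (i) is the argument of \citet{karimireddy2022} applied to lazy weights, and part (iii) adapts the splitting argument of \citet{scaman2017} and \citet{lu2021}. Part (ii) combines the noisy oracle of \citet{arjevani2023} with a scheduler that always holds back the $b$ workers that have made the most progress. It relies on asynchrony. With a synchronous server and bounded noise, a better dependence on $\delta$ is known \citep{allenzhu2021}.

\section{Discussion}
On directed asynchronous networks, the ratio $\delta/\gamma$ determines both the worst-case error that attackers can force and the worst-case loss of parallel speedup. A coordinate-wise trimmed mean attains both, provided that it respects the mixing weights and is averaged over time.

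Our results have several limits. We did not optimize constants, and on undirected synchronous networks the tolerance $\gamma/4$ of \citet{gaucher2025} is better than our $\gamma/144$. The bound on rounds is matched only up to a logarithm and for large $\zeta$. The quantity $\lambda$ can be very small on strongly skewed digraphs, and we do not know whether local algorithms can avoid this. The lower bounds are worst-case statements, so a particular known topology may allow a smaller error. Finally, this paper is theoretical and reports no experiments.

\appendix

\section{Topologies and mixing matrices}
Inequalities between matrices or vectors are entrywise.

\subsection{Proof of Lemma~\ref{lem:W}}
If $P_{ij}\ge W_{ij}$ for all regular $i,j$, then the sum in Assumption~\ref{a:W} equals the Byzantine weight of $i$. Part (a) follows from this and from $\norm{(I-P)x}\ge\norm x-\norm{Px}$.

For (b), write $W$ in blocks indexed by $\mathsf R$ and $\mathsf B$. A closed class $S$ of a doubly stochastic matrix satisfies $W\one_S=\one_S$, so $\gamma(W)>0$ forces $W$ to be irreducible. Hence $G:=(I-W_{\mathsf{BB}})^{-1}=\sum_kW_{\mathsf{BB}}^k\ge0$ exists. Take the chain watched on the regular workers,
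\[
P:=W_{\mathsf{RR}}+W_{\mathsf{RB}}GW_{\mathsf{BR}}\ge W_{\mathsf{RR}} .
\]
It is doubly stochastic because $GW_{\mathsf{BR}}\one=\one$ and $\one^\top W_{\mathsf{RB}}G=\one^\top$. Given $x\perp\one$ on $\gset$, put $\tilde x:=(x,GW_{\mathsf{BR}}x)$. Then $(I-W)\tilde x=((I-P)x,0)$, so
\[
\norm{(I-P)x}\ge\gamma(W)\min_c\norm{\tilde x-c\one}\ge\gamma(W)\min_c\norm{x-c\one}=\gamma(W)\norm x .\qquad\qed
\]

\subsection{Constructing mixing matrices}\label{app:balance}
Without attackers, weights can be balanced by a linear iteration on one scalar per worker \citep{makhdoumi2015}. We add a slack and a cap to such an iteration. Attackers can keep it from converging, so we use its time average.

Let $d_i$ be the out-degree of $i$ in the full graph, let $J:=\lceil D/b\rceil$, and set $y_i^0:=1$. In round $k=0,\dots,J-1$, worker $i$ broadcasts $y_i^k$ and waits for all but at most $b$ of its in-neighbors. For $j\in\cN_i$, let $y_{ij}^k$ be the received value projected onto $[0,1]$, or $1$ if none has arrived. The worker updates
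\[
y_i^{k+1}:=\min\Big\{1,\ \frac1{d_i}\Big(b+\sum_{j\in\cN_i}y_{ij}^k\Big)\Big\}.
\]
At the end it sets $W_{ij}:=\frac1{DJ}\sum_{k<J}y_{ij}^k$ for $j\in\cN_i$ and $W_{ii}:=1-\mathrm{in}_i$, where $\mathrm{in}_i:=\sum_{j\in\cN_i}W_{ij}\le1$.

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
We first show by induction that $y_i^k\ge y_i^\star$ for all $i\in\gset$. This holds for $k=0$. If it holds for $k$, then $y_{ij}^k\ge y_j^\star$ for every regular $j\in\cN_i$, and so
\[
b+\sum_{j\in\cN_i}y_{ij}^k\ge b+d_i^{\mathsf R}y_i^\star\ge d_iy_i^\star ,
\]
because $d_i\le d_i^{\mathsf R}+b$ and $y_i^\star\le1$. Thus $\bar y_i:=\frac1J\sum_{k<J}y_i^k\ge y_i^\star$. Averaging the update over time gives
\begin{equation}\label{eq:bal}
d_i\bar y_i\le\frac{d_i}J+\frac1J\sum_{k<J}d_iy_i^{k+1}\le2b+D\,\mathrm{in}_i .
\end{equation}

Define a matrix $A$ on $\gset$ as follows. Off the diagonal, $A_{ij}:=\bar y_j/D$ if $j\in\cN_i$ and $A_{ij}:=0$ otherwise, so that $A_{ij}\le W_{ij}$. In each round at most $b$ in-neighbors are Byzantine and at most $b$ are missing. Hence $\mathrm{in}_i-2b/D\le\sum_{j\ne i}A_{ij}\le\mathrm{in}_i$. By \eqref{eq:bal},
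\[
\mathrm{out}_i:=\sum_{l\ne i}A_{li}\le d_i\bar y_i/D\le\min\{1,\ \mathrm{in}_i+2b/D\}.
\]
Put $A_{ii}:=1-\max\{\mathrm{in}_i,\mathrm{out}_i\}\in[0,W_{ii}]$. Then $u:=\one-A\one$ and $v:=\one-A^\top\one$ are nonnegative, have equal sums, and satisfy $u_i\le4b/D$. So $P:=A+uv^\top/(\one^\top u)$ is doubly stochastic, where $P:=A$ if $u=0$. Extending $A$ by zero on Byzantine columns, we get
\[
\sum_j(W_{ij}-P_{ij})_+\le\sum_j(W_{ij}-A_{ij})=u_i\le4b/D .
\]
Finally, $P_{ij}\ge y_j^\star/D$ on every regular link. For a unit vector $x\perp\one$ this gives
\[
\norm{(I-P)x}\ge\langle x,(I-P)x\rangle=\frac12\sum_{i,j}P_{ij}(x_i-x_j)^2\ge\lambda/D .\qedhere
\]
\end{proof}
The weights depend on the execution, but the bounds $4b/D$ and $\lambda/D$ do not. The proof of Theorem~\ref{thm:main} uses the weights only through Theorem~\ref{thm:consensus}, which holds in every execution. Corollary~\ref{cor} therefore follows.

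\section{Analysis}\label{app:analysis}
\subsection{Lemmas}
Let $H$ be the diagonal matrix with entries $1/(1-3\delta_i)$, and let $\boldsymbol\delta:=(\delta_i)_{i\in\gset}$. Since $\gamma\le2$, our hypothesis gives $\dmax\le1/72$. In the two lemmas we fix one coordinate and one execution.

\begin{lemma}[Domination]\label{lem:dom}
Let $z\in\R^{\gset}$ be the regular values in a round. There is a row-stochastic matrix $P'$, depending on the execution, such that $0\le P'\le HP$ and $\TM_i(z)=(P'z)_i$ for all $i\in\gset$.
\end{lemma}
\begin{proof}
Fix $i$. Let $S$ be the set of senders that $i$ uses, let $s$ be their total weight, and put $w:=s-2\delta_i\ge1-3\delta_i$. Consider two measures on the values received from $S$. The first has weights $W_{ij}$, distribution function $G$ and quantile function $q$. The second has weights $\min\{W_{ij},P_{ij}\}$, distribution function $G_0$ and quantile function $q_0$.

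The second measure charges only regular senders. By Assumption~\ref{a:W} it is obtained from the first by deleting mass at most $\delta_i$. So its mass is at least $w+\delta_i$, and $G_0\le G\le G_0+\delta_i$. It follows that $q_0(u-\delta_i)\le q(u)\le q_0(u)$ for $u\in(\delta_i,\delta_i+w]$. Integrating,
\[
\int_0^wq_0(u)\,du\ \le\ w\,\TM_i(z)\ \le\ \int_{\delta_i}^{\delta_i+w}q_0(u)\,du .
\]
By continuity, $w\,\TM_i(z)=\int_a^{a+w}q_0(u)\,du$ for some $a\in[0,\delta_i]$. The domain of $q_0$ splits into intervals $I_j$, $j\in S\cap\gset$, where $I_j$ has length $\min\{W_{ij},P_{ij}\}$ and $q_0=z_j$ on $I_j$. Set $P'_{ij}:=|I_j\cap(a,a+w]|/w$ for these $j$ and $P'_{ij}:=0$ for the others. This row sums to one, reproduces $\TM_i(z)$, and satisfies $P'_{ij}\le P_{ij}/(1-3\delta_i)$.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
If $\dmax\le\gamma/144$, then $\rho(x^+)\le\frac34\rho(x)$ and $|\bar x^+-\bar x|\le6\sqrt{\bar\delta/\gamma}\,\rho(x)$.
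\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dom}, $z^k=P'_k\cdots P'_1x$ with row-stochastic matrices $P'_l\le HP$. Define
\[
M':=\frac1K\sum_{k=0}^{K-1}P'_k\cdots P'_1,\qquad M:=\frac1K\sum_{k=0}^{K-1}P^k,\qquad U:=\frac1K\sum_{k=0}^{K-1}(HP)^k .
\]
Then $x^+=M'x$. Since $M'\one=\one$, we may subtract $\bar x$ from $x$ and $x^+$ and assume $\bar x=0$. Write $x^+=Mx+e$ with $e:=(M'-M)x$.

\emph{The ideal part.} We have $Mx\perp\one$ and $(I-P)M=(I-P^K)/K$. As in \citet[Lemma~3.1]{chatterjee2023}, this yields
\begin{equation}\label{eq:ces}
\norm{Mx}\le\frac{\norm{(I-P^K)x}}{\gamma K}\le\frac{2\norm x}{\gamma K}\le\frac{\norm x}4 .
\end{equation}

\emph{The excess mass.} Let $\Lambda:=(1-3\dmax)^{-(K-1)}$. Since $K-1\le8/\gamma$, Bernoulli's inequality gives $\Lambda\le(1-24\dmax/\gamma)^{-1}\le6/5$. Products of nonnegative matrices preserve entrywise inequalities, so
\[
0\le M'\le U,\qquad 0\le M\le U\le\Lambda M .
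\]
Let $\kappa:=U\one-\one$. We have $(HP-I)\one=3H\boldsymbol\delta$. Telescoping gives, for $k\le K-1$,
\[
(HP)^k\one-\one=3\sum_{l<k}(HP)^lH\boldsymbol\delta\le3\Lambda\sum_{l<k}P^l\boldsymbol\delta .
\]
Each vector $P^l\boldsymbol\delta$ has mean $\bar\delta$ and entries at most $\dmax$. The average of $k$ over $0,\dots,K-1$ is at most $4/\gamma$. Hence
\begin{equation}\label{eq:kappa}
\max_i\kappa_i\le12\Lambda\dmax/\gamma,\qquad\bar\kappa\le12\Lambda\bar\delta/\gamma .
\end{equation}

\emph{The error.} The matrices $U-M$ and $U-M'$ are nonnegative with row sums $\kappa_i$, so $\sum_j|M'_{ij}-M_{ij}|\le2\kappa_i$. Also $|M'_{ij}-M_{ij}|\le U_{ij}\le\Lambda M_{ij}$. By Cauchy--Schwarz,
\[
e_i^2\le2\Lambda\kappa_iv_i,\qquad\text{where } v_i:=\sum_jM_{ij}x_j^2 .
\]
Since $M$ is doubly stochastic, $\sum_iv_i=\norm x^2$. Now \eqref{eq:kappa} and $24\Lambda^2\le36$ give
\[
\norm e^2\le\frac{36\dmax}\gamma\norm x^2\le\frac{\norm x^2}4,
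\qquad
\bar e^{\,2}\le\Big(\frac1N\sum_i\sqrt{2\Lambda\kappa_iv_i}\Big)^2\le2\Lambda\bar\kappa\,\bar v\le\frac{36\bar\delta}\gamma\rho(x)^2 .
\]
Together with \eqref{eq:ces}, the first bound shows that $\sqrt N\rho(x^+)\le\norm{x^+}\le\frac34\norm x$. The second bound is the claim about the mean, because $\bar x^+=\bar e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
Squaring the two bounds of Lemma~\ref{lem:block} and summing over coordinates shows that they hold in $\R^d$. Iterating the first gives the contraction. By the second, the mean moves in total by at most $6\sqrt{\bar\delta/\gamma}\sum_{l\ge0}(3/4)^l\rho(x)=24\sqrt{\bar\delta/\gamma}\,\rho(x)$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}
\noindent\textbf{Theorem~\ref{thm:main}$'$.} \emph{Under the hypotheses of Theorem~\ref{thm:main}, let $T,B\ge1$ and $\ell\ge5$, and put $\theta:=(3/4)^\ell$ and $s:=\zeta+\sigma/\sqrt B$. Then $\E\rho(x^t)^2\le4\theta^2s^2/L^2$ for all $t\le T$, and}
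\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar x^t)}^2\le\frac{2Lr_0}T+\frac{3\sigma^2}{NB}+\Big(6912\,\frac{\bar\delta}\gamma+12\,\theta^2\Big)s^2 .
\]

\begin{proof}
Under asynchrony, the model $x_i^t$ of a slow worker may depend on the step-$t$ samples of a fast one. We therefore never treat the noise as centered given $\bar x^t$, and use only its second moments. Write $|Z|_2:=(\E\norm Z^2)^{1/2}$.

\emph{Noise.} The errors of two distinct samples are orthogonal in expectation. To see this, split according to which is drawn later and condition on the history before that draw. So $\xi_i^t:=g_i^t-\nabla f_i(x_i^t)$ satisfies $|\xi_i^t|_2\le\sigma/\sqrt B$ and $|\bar\xi^t|_2\le\sigma/\sqrt{NB}$.

\emph{Consensus distance.} Let $\rho_t:=\rho(x^t)$ and $h_t:=\rho(x^{t+1/2})$. Comparing each $g_i^t$ with $\nabla f(\bar x^t)$ gives
\[
\rho(g^t)\le\Big(\frac1N\sum_i\norm{\xi_i^t}^2\Big)^{1/2}+L\rho_t+\zeta .
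\]
Since $\rho$ is a seminorm and $\eta L=1$, we get $|h_t|_2\le2|\rho_t|_2+\eta s$. We have $\rho_0=0$, and Theorem~\ref{thm:consensus} gives $\rho_{t+1}\le\theta h_t$ with $\theta\le1/4$. By induction,
\begin{equation}\label{eq:h}
|h_t|_2\le2\eta s,\qquad|\rho_t|_2\le2\theta\eta s .
\end{equation}

\emph{Descent.} Define $\Delta^t$ by $\bar x^{t+1}=\bar x^t-\eta(\nabla f(\bar x^t)+\Delta^t)$. By smoothness and Theorem~\ref{thm:consensus},
\[
\norm{\Delta^t}\le\norm{\bar\xi^t}+L\rho_t+\frac{24}\eta\sqrt{\bar\delta/\gamma}\;h_t .
\]
With \eqref{eq:h} this yields $\E\norm{\Delta^t}^2\le3\big(\frac{\sigma^2}{NB}+4\theta^2s^2+2304\frac{\bar\delta}\gamma s^2\big)$. In every execution, smoothness and $\eta=1/L$ give
\begin{align*}
f(\bar x^{t+1})-f(\bar x^t)&\le-\eta\langle\nabla f(\bar x^t),\nabla f(\bar x^t)+\Delta^t\rangle+\frac\eta2\norm{\nabla f(\bar x^t)+\Delta^t}^2\\
&=-\frac\eta2\norm{\nabla f(\bar x^t)}^2+\frac\eta2\norm{\Delta^t}^2 .
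\end{align*}
Summing over $t$ and taking expectations completes the proof.
\end{proof}

To deduce Theorem~\ref{thm:main}, use $s^2\le2\zeta^2+2\sigma^2/B$ and choose
\[
T=\Big\lceil\frac{6Lr_0}\eps\Big\rceil,\qquad
B=K+\Big\lceil\frac{9\sigma^2}\eps\Big(\frac1N+4608\,\frac{\bar\delta}\gamma\Big)\Big\rceil,\qquad
\ell=\min\{l\ge5:\ 36\,(3/4)^{2l}s^2\le\eps\}.
\]
The bound becomes $13824\,\bar\delta\zeta^2/\gamma+\eps$, and $\E\rho(x^t)^2\le\eps/(9L^2)$. Since $B\ge8/\gamma$, we have $s^2\le2\zeta^2+\gamma\sigma^2$, so $\ell=\cO(\log(2+(\zeta^2+\gamma\sigma^2)/\eps))$. Each worker uses $TB$ gradients and at most $T\ell K$ rounds.\qed

\section{Lower bounds}
\subsection{Proof of Theorem~\ref{thm:oneway}}\label{app:oneway}
Workers with isomorphic views behave alike \citep{angluin1980,boldi2002}. We build two networks in which most workers see the same trees, although the types of workers occur in different proportions.

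\textbf{Types.} Regular workers have types $0,\dots,k$. A worker of type $a$ gives weight $Q_{ac}$ to links that appear to come from type $c$. The nonzero entries of $Q$ are
\[
Q_{00}=1-\delta k-\delta,\quad Q_{01}=\delta k,\quad Q_{0k}=\delta,\quad Q_{a,a\pm1}=\tfrac12\ \ (0<a<k),\quad Q_{k,k-1}=Q_{kk}=\tfrac12 .
\]
In \textbf{World 1} all links are real, and we put $Q^1:=Q$. In \textbf{World 0} the links counted by $Q_{0k}$ come from attackers, and $Q^0$ is $Q$ with that entry set to zero. For $w\in\{0,1\}$, define masses $m_0^w:=1$ and $m_a^w:=2\delta(k+wa)$ for $a\ge1$. Substitution shows that
\begin{equation}\label{eq:flow}
\sum_am_a^wQ_{ac}^w=m_c^w\sum_aQ_{ca}^w\qquad\text{for all }c .
\end{equation}
The total masses are $Z^0=1+2\delta k^2\le\frac32$ and $Z^1=Z^0+\delta k(k+1)\le1+4\delta k^2\le2$. World $w$ has $N_a:=Nm_a^w/Z^w$ workers of type $a$. We let $N\to\infty$ along values for which all these numbers are integers.

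Type $0$ has input $0$ and all other types have input $1/(2k\sqrt\delta)$. Then $\rho(x)^2\le(Z^w-1)/(4\delta k^2)\le1$, and the means in the two worlds differ by
\begin{equation}\label{eq:diff}
\frac1{2k\sqrt\delta}\cdot\frac{Z^1-Z^0}{Z^0Z^1}\ge\frac{k\sqrt\delta}6 .
\end{equation}

\textbf{Links.} Let $D$ be a common denominator of the entries of $Q$. A \emph{wiring} is drawn as follows. Each worker of type $a$ gets $DQ_{ac}$ in-ports of class $c$ for every $c$, and $D\sum_cQ^w_{ac}$ out-ports. In World 0, each class-$k$ port of a type-$0$ worker is attached to a Byzantine worker of its own. For each $c$, the remaining class-$c$ in-ports are matched uniformly at random to the out-ports of the type-$c$ workers. The two counts agree by \eqref{eq:flow}. The network is the union of $J:=\lceil\log^2N\rceil$ independent wirings, with weight $1/(JD)$ on each link. Parallel links are merged, and loops count as self-weight.

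Thus $\widetilde W$ is an average of $J$ i.i.d.\ doubly stochastic matrices. Its mean $\bar P$ has entries $\bar P_{ij}=Q^w_{ac}/N_c$ for $i\ne j$ of types $a$ and $c$.

\textbf{Expansion.} Let $S$ contain a fraction $s_a$ of type $a$, with $\bar s:=|S|/N\le\frac12$, and put $V:=\sum_{a<k}|s_{a+1}-s_a|$. We have $Q_{00}\ge\frac12$, and $m_a^wQ^w_{ac}\ge\delta k$ whenever $|a-c|=1$. Also $u(1-v)+v(1-u)\ge|u-v|$ on $[0,1]^2$. Hence
\[
\mathrm{cut}:=\frac1N\sum_{i\in S,\,j\notin S}\bar P_{ij}=\frac1{Z^w}\sum_{a,c}m_a^wQ^w_{ac}s_a(1-s_c)\ge\frac12\Big(\frac{s_0(1-s_0)}2+\delta kV\Big).
\]
Moreover $|\bar s-s_0|\le(Z^w-1)V\le4\delta k^2V$, and $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$. So
\[
\bar s/2\le\bar s(1-\bar s)\le s_0(1-s_0)+4\delta k^2V\le8k\cdot\mathrm{cut},
\]
which means that $\Phi(\bar P)\ge\frac1{16k}$.

For a doubly stochastic $P$, the weight leaving $S$ is $\langle\one_S,(I-P)\one_S\rangle$. Therefore $\Phi(\widetilde W)\ge\Phi(\bar P)-\norm{\widetilde W-\bar P}$, in spectral norm. The matrix Hoeffding inequality \citep[Theorem~1.3, applied to the self-adjoint dilation]{tropp2012} states that an average of $J$ independent centered $N\times N$ matrices of norm at most $2$ has norm at least $\omega$ with probability at most $2Ne^{-J\omega^2/32}$. So $\Phi(\widetilde W)\ge\frac1{17k}$ with probability $1-o(1)$.

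\textbf{Views.} Starting from a regular worker $i$, reveal in breadth-first order the senders at all in-ports of the regular workers within $R$ hops upstream of $i$. Call $i$ \emph{good} if no regular worker is met twice. At most $h:=(R+1)(JD)^{R+1}$ ports are revealed. Each one that is not Byzantine is matched uniformly among at least $\min_cN_c-h$ free out-ports, and at most $(h+1)D$ of these belong to workers already met. Since $h$ is polylogarithmic in $N$, worker $i$ is good with probability $1-o(1)$.

At least half of the workers have type $0$. By Markov's inequality, for large $N$ we can therefore fix one network in each world that has expansion at least $\frac1{17k}$ and at least $0.48N$ good workers of type $0$.

Let $\mathcal T_a$ be the in-tree with a root of type $a$, in which every node of type $a'$ has $JDQ_{a'c}$ in-neighbors of type $c$, with weights, inputs and port order as above. In World 0, each attacker simulates the algorithm on its own copy of $\mathcal T_k$, to depth $R$, and sends what the root would send. In both worlds, the output of a good worker of type $0$ then has the law of the output $Y$ of the root of $\mathcal T_0$. By \eqref{eq:diff}, $\E(Y-\bar x)^2\ge\delta k^2/144$ in one of the worlds. Since $0.48/144=1/300$, the theorem follows.\qed

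\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Part (i).} We may assume that $\beta:=b/n=\delta/\gamma$ is positive. Fix a set $S$ of $b$ workers and let $f_i(x)=\frac L2x^2-u_ix$, where $u_i=\zeta/\sqrt\beta$ on $S$ and $u_i=0$ elsewhere. In World 1 everyone is regular. The heterogeneity is then $(1-\beta)\zeta^2$ and $\nabla f(x)=Lx-\zeta\sqrt\beta$. In World 0 the workers of $S$ are Byzantine and behave as in World 1, so $\nabla f(x)=Lx$. The outputs outside $S$ have the same law in both worlds, and at any point the two squared gradients add up to at least $\beta\zeta^2/2$. The two errors thus add up to at least $\frac34\cdot\frac{\beta\zeta^2}2$, and one of them is at least $\beta\zeta^2/6$.

\textbf{The hard function.} \citet[Lemmas~1 and~2]{carmon2020} construct a smooth function $\varphi:\R^2\to\R$ with the following properties. It is bounded together with its first and second derivatives, and $\varphi(u,v)=0$ for $|u|\le\frac12$. For every $d$, the function
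\[
F(x):=\sum_{j=1}^d\varphi(x_{j-1},x_j),\qquad x_0:=1,
\]
satisfies $\norm{\nabla F(x)}\ge1$ whenever $x_d=0$. Here subscripts denote coordinates.

Each coordinate occurs in at most two terms. So there is an absolute constant $C_0$ such that any sum $G$ of a subset of the terms is $C_0$-smooth, with $\norm{\nabla G}_\infty\le C_0$ and $G(0)-\inf G\le C_0d$. If $x$ vanishes beyond coordinate $a$, then $\nabla G(x)$ vanishes beyond coordinate $a+1$. It vanishes beyond coordinate $a$ if $G$ omits term $a+1$. Put
\[
g:=\sqrt{8\eps},\qquad d:=\Big\lfloor\frac{Lr_0}{32C_0^2\eps}\Big\rfloor,\qquad\widehat G(x):=\frac{2C_0g^2}L\,G\Big(\frac{Lx}{2C_0g}\Big),
\]
and take $c$ small enough that $d\ge4$. Each $\widehat G$ is $\frac L2$-smooth with $\norm{\nabla\widehat G}_\infty\le C_0g$. The objective $f:=\widehat F$ satisfies $f(0)-\inf f\le r_0$, and $\norm{\nabla f(x)}^2\ge8\eps$ whenever $x_d=0$.

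\textbf{Part (ii).} All workers are regular and hold $f$. At a point whose last nonzero coordinate is $a<d$ (with $a=0$ at the origin), the oracle returns the gradient with coordinate $a+1$ multiplied by $\chi/p$. Here $\chi$ is a fresh Bernoulli$(p)$ variable and $1/p:=1+\sigma^2/(C_0g)^2$. For $a=d$ it returns the gradient. This oracle is unbiased with variance at most $\sigma^2$. A query raises the level of a worker by at most one, and only if it is a \emph{success}, meaning $\chi=1$.

Let the \emph{front} be the $(b+1)$-th largest level. The scheduler runs one event at a time and is fair, with one exception. It withholds a message for as long as the level that its sender had at the time of sending exceeds the front. Once $n-b$ workers have produced outputs, it releases everything.

This moment is always reached. Suppose it is not. The levels are monotone and bounded, so they eventually stop changing. Every message withheld forever then comes from one of the at most $b$ workers whose final level exceeds the final front. Declaring these workers Byzantine makes the execution admissible, so the others must produce outputs, which is a contradiction. In particular, our schedule is admissible with $\bset=\emptyset$.

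Suppose that the front reaches $d$ before the release. Fix $j\le d$ and consider the first $b+1$ workers to attain a level of at least $j$. Just before each of them does so, the front is below $j$, so the cause cannot be a message. Each of them therefore moves from $j-1$ to $j$ by a success of its own. This requires $(b+1)d$ successes in total.

With a budget of $m$ queries per worker, the expected number of successes is at most $pnm$. If $m\le(b+1)d/(2pn)$, then by Markov's inequality the front is below $d$ at the release with probability at least $\frac12$. In that case at least $n-2b\ge n/2$ outputs have $x_d=0$, and so $\mathrm{Err}\ge\frac14\cdot8\eps>\eps$. Hence
\[
m>\frac{(b+1)d}{2pn}=\Omega\Big(\Big(\frac1n+\frac\delta\gamma\Big)\frac{Lr_0\sigma^2}{\eps^2}\Big).
\]

\textbf{Part (iii).} Let $F_{\rm odd}$ and $F_{\rm even}$ collect the terms of $F$ with odd and even index. Split the ring into two arcs of $n/2$ workers. One arc holds $2\widehat F_{\rm odd}$ and the other holds $2\widehat F_{\rm even}$. These functions are $L$-smooth, their average is $f$, and $\norm{\nabla f_i-\nabla f}^2\le4C_0^2g^2d\le Lr_0$.

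A query can raise a level from $j-1$ to $j$ only in the arc that holds term $j$. Tracing back how some worker attains level $d$, we find a chain of messages that passes from one arc to the other at least $d-1$ times. Links are one-way, so consecutive passages are $n/2$ hops apart. With fewer than $(d-2)n/2=\Omega(Lr_0/(\gamma\eps))$ rounds, all outputs therefore have $x_d=0$, and $\mathrm{Err}\ge8\eps$.\qed

\end{document}
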